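# On the Instance-wise Sample Complexity of Counting Positive Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following problem. A reservoir supplies independent stochastic arms with unknown means. We would like to estimate the fraction of arms with positive mean to within $\varepsilon$, with probability $1-\delta$, using as few pulls as possible. Lee and Valiant solved the problem when every mean is at least a known distance from zero. In nested simulation it is studied under a density assumption. We remove both assumptions and determine the complexity of every individual Gaussian reservoir, up to constant factors in the number of pulls and in $\varepsilon$. One algorithm, which knows nothing about the reservoir, attains the bound up to a single additive iterated-logarithm term, and that term is necessary. The main tool is the argument that Chen and Li introduced for testing the sign of one arm. Their gap entropy appears in the answer, but here it multiplies $\ln\delta^{-1}$.

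## 1 Introduction

Many estimation tasks involve two levels of randomness. In crowdsourcing, one asks what fraction of a data set has some property, and each item can only be inspected through noisy votes. In risk management, one asks for the probability of a large loss, and the loss in each scenario can only be evaluated by simulation. In both cases the algorithm must keep deciding whether to examine the current item further or to draw a new one.

**Definition 1.1** (Fraction). A *reservoir* $\nu$ is a distribution over arms. Each arm has a $1$-sub-Gaussian reward distribution with mean $\mu\in[-\frac12,\frac12]\setminus\{0\}$. An algorithm may draw independent arms from $\nu$ and pull any arm it has drawn. Its goal is to estimate $\rho(\nu)=\Pr_\nu[\mu>0]$. We call $\nu$ *Gaussian* if every reward distribution is $\mathcal N(\mu,1)$.

**Definition 1.2.** Fix $0<\varepsilon\le 1/20$ and $0<\delta<0.1$. An algorithm is *$\delta$-correct* if, on every reservoir, it returns a number within $\varepsilon$ of $\rho(\nu)$ with probability at least $1-\delta$.

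The problem has been studied along two lines. In nested simulation, the means are assumed to have a bounded or smooth density near zero. The cost of a root mean square error $\varepsilon$ was reduced from $\varepsilon^{-3}$ [9] to $\varepsilon^{-5/2}$ [2], and then by Giles and Haji-Ali to $\varepsilon^{-2}\ln^2\varepsilon^{-1}$ [8]. Lee and Valiant [13] assume instead that every gap $|\mu|$ is at least a known $\Delta$. For coins, with $\rho\le1/2$ and $\varepsilon$ small compared with $\rho$, they prove that the worst case complexity is $\Theta(\rho\,\varepsilon^{-2}\Delta^{-2}\ln\delta^{-1})$.

| Source | Assumption on the means | Pulls (big-O omitted) |
|---|---|---|
| Gordy and Juneja [9] | smooth density | $\varepsilon^{-3}$ (constant $\delta$) |
| Broadie et al. [2] | regular density | $\varepsilon^{-5/2}$ (constant $\delta$) |
| Giles and Haji-Ali [8] | bounded density | $\varepsilon^{-2}\ln^2\varepsilon^{-1}$ (constant $\delta$) |
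| Lee and Valiant [13] | known gap $\Delta$ | $\rho\,\varepsilon^{-2}\Delta^{-2}\ln\delta^{-1}$ |
| Theorem 1.4 | none | $L(\nu,\varepsilon/C)\ln\delta^{-1}+4^K\ln K$ |

These are worst case bounds over a class fixed in advance. They leave two questions open. How many pulls does a given reservoir require when its arms have different and unknown difficulties? Can one algorithm meet that requirement on all reservoirs? We answer both.

### 1.1 Our Contributions

We write $\lesssim$ for an inequality up to an absolute constant, and $a\wedge b$ for $\min(a,b)$. The *scale* of an arm is the integer $g\ge1$ with $2^{-g-1}<|\mu|\le2^{-g}$. For a sign $s\in\{+,-\}$, let

$$p_k=\Pr[g=k],\quad m_k=\Pr[|\mu|\le2^{-k}],\quad A^s_k=\Pr[0<s\mu\le2^{-k}],\quad M_k=A_k^+\wedge A_k^-.$$

Thus $M_k$ is the mass of the minority sign within distance $2^{-k}$ of zero. Let $W_0=0$, and for $k\ge1$ let

$$W_k=\min\Big\{\mathbb E\big[4^{g\wedge k}\ln(e/\eta_{g\wedge k})\big]:\ \eta_j\ge0,\ \eta_1+\dots+\eta_k\le1\Big\}.\tag{1}$$

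Put $H_j=4^j\Pr[g\wedge k=j]$ and $H=\sum_jH_j$. The minimum is attained at $\eta_j=H_j/H$, and it equals $H(1+\mathsf{Ent})$, where $\mathsf{Ent}$ is the entropy of $(H_j/H)_j$. This is the *gap entropy* of Chen and Li [4], with the gaps truncated at scale $k$.

**Definition 1.3.** For $0<\varepsilon<1$, let $K=K(\varepsilon)=\min\{k:m_k\le\varepsilon\}$, so that $K\ge2$. Let $V_k=M_k+\varepsilon$ for $k<K$, and $V_K=0$. Define

$$\Phi(\nu,\varepsilon)=\sum_{i\in\mathbb Z}\ \min_{0\le k\le K}\big(2^iW_k+2^{-i}V_k\big),\qquad L(\nu,\varepsilon)=\frac{\Phi(\nu,\varepsilon)^2}{\varepsilon^2}.$$

Informally, $W_k$ is the price of following one arm down to scale $k$, and $V_k$ is the variance still unresolved there.

#### 1.1.1 Upper Bound

**Theorem 1.4.** There are an absolute constant $C$ and a $\delta$-correct algorithm, taking only $\varepsilon$ and $\delta$ as input, whose expected number of pulls on every reservoir $\nu$ is

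$$O\big(L(\nu,\varepsilon/C)\ln\delta^{-1}+4^K\ln K\big),\qquad K=K(\varepsilon/C).$$

The second term is of order $\Delta^{-2}\ln\ln\Delta^{-1}$ with $\Delta=2^{-K}$. It is multiplied by neither $\varepsilon^{-1}$ nor $\ln\delta^{-1}$.

**Technical overview.** Chen and Li observed that the search for an unknown scale can be run on a small sample, with elimination postponed until the scale is found. The iterated logarithm is then paid once instead of once per arm. We use this idea to learn the masses $m_k$ in stages, and each stage uses the earlier ones to divide its error probability as in (1). We then learn the minority masses and build a family of sign classifiers. As in [13], the classifiers release majority arms quickly and check minority verdicts at length. Multilevel Monte Carlo [7, 10] combines them.

#### 1.1.2 Lower Bounds

**Theorem 1.5.** On every Gaussian reservoir $\nu$, every $\delta$-correct algorithm uses $\Omega\big(L(\nu,10\varepsilon)\ln\delta^{-1}\big)$ pulls in expectation. This holds even if the algorithm is designed for $\nu$ and is only required to be correct on Gaussian reservoirs.

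Chen and Li's lower bound for one arm rests on disjoint time windows. A test that is fast at gap $\Delta$ must, with noticeable probability, also stop near time $\Delta^{-2}$ on an arm of mean almost zero. These probabilities have a bounded sum over all scales. We prove a version of this argument for a whole population of stopping rules, in which arms may also be abandoned at any rate.

An algorithm designed for $\nu$ can avoid the additive term in Theorem 1.4 (Remark 2.5), so $L$ describes the instance-wise complexity. A single algorithm cannot avoid it. Indeed, when all arms have the same mean $\pm\Delta$, solving Fraction decides the sign of one arm. For $\delta<0.01$, this takes $\Omega(\Delta^{-2}\ln\ln\Delta^{-1})$ pulls along a sequence $\Delta\to0$ ([6]; [4, Theorem D.1]), whereas $L=O(\Delta^{-2}/\varepsilon)$.

**Corollary 1.6.**

1. If all gaps are at least $\Delta$, then $L\lesssim(\rho\wedge(1-\rho)+\varepsilon)\,\varepsilon^{-2}\Delta^{-2}$.
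2. If half of the arms have mean $1/2$ and half have mean $-\Delta$, then $L=\Theta(\varepsilon^{-2}+\varepsilon^{-1}\Delta^{-2})$ for $\varepsilon<1/2$.
3. The Gaussian reservoir with mass $3\cdot4^{-k}$ at mean $2^{-k}$, for every $k\ge1$, has complexity $\Theta(\varepsilon^{-1}\ln\varepsilon^{-1}\cdot\ln\ln\varepsilon^{-1}\cdot\ln\delta^{-1})$.

Part 1 recovers the bound of [13] without knowledge of $\Delta$, up to the additive term. Part 2 shows that this bound can be too large by a factor $1/\varepsilon$. The reservoir in part 3 is modeled on the hard instance of [4]. In best arm identification the gap entropy is added to $\ln\delta^{-1}$, so it becomes negligible as $\delta\to0$. Here it persists.

### 1.2 Other Related Work

**Best arm identification.** The gap entropy conjecture of [4] was nearly proved by Chen, Li and Qiao [5], and was recently resolved [1]; see also [15]. We do not use these results. The procedure FractionTest of [4] estimates a fraction with a prescribed margin, and that paper does not study the complexity of Fraction.

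**Infinite reservoirs.** The most biased coin problem [3, 11] asks for one exceptional arm. Wang et al. [14] study worst case rates for the median, the maximum and the trimmed mean. The recent preprints [16, 17] concern adaptive estimation of nested expectations. We know them only by their titles, which refer to convex, Lipschitz and kinked outer functions.

## 2 An Almost Instance Optimal Algorithm

Let $\varepsilon_1=8^{-T}$ be the largest power of $1/8$ that is at most $\varepsilon/C_1$, where $C_1$ is a large constant chosen in Section 2.2. Put $C=1536\,C_1$, so that $\varepsilon/C\le\varepsilon_1/192$. In this section $K$, $V_k$, $\Phi$ and $L$ refer to the accuracy $\varepsilon/C$. We use $C_0$ for another sufficiently large constant. Lemmas 2.1–2.4 are proved in Appendix B.

### 2.1 Building Blocks

A *$k$-estimate with tolerance $\eta$* is the average of $\lceil128\cdot4^k\ln(2/\eta)\rceil$ fresh pulls of an arm. It is *accurate* if it lies within $2^{-k}/8$ of $\mu$. By Hoeffding's inequality, it is accurate with probability at least $1-\eta$.

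An *envelope* is a finite sequence $1=\hat m_0\ge\hat m_1\ge\cdots$ with $\hat m_k\ge m_k$ and $\hat m_{k+1}\ge\hat m_k/8$. Given an envelope, let

$$\eta^{[\kappa]}_j=\frac{4^j\hat m_j}{32\sum_{i=1}^\kappa4^i\hat m_i}\quad(1\le j\le\kappa),\qquad \hat W_\kappa=\sum_{j=1}^\kappa4^j\hat m_j\ln\frac1{\eta_j^{[\kappa]}}.$$

These tolerances minimize the last sum among all tolerances with total at most $1/32$.

**1. Screening.** $\mathsf{Screen}(\kappa,\eta)$ acts on one arm. In step $k=1,\dots,\kappa$ it takes a $k$-estimate $Y$ with tolerance $\eta_k$. If $|Y|>\frac58 2^{-k}$, the arm *exits at $(k,s)$*, where $s$ is the sign of $Y$. An arm that never exits *survives*. If step $k$ is accurate, then

$$\text{exiting implies } s\mu>\tfrac12\,2^{-k},\qquad\text{continuing implies }|\mu|\le\tfrac34\,2^{-k}.\tag2$$

**Lemma 2.1.** Suppose $\sum_j\eta_j\le1/16$. For any envelope, a random arm passes steps $1,\dots,k$ with probability at most $2\hat m_k$. The expected number of pulls is $O(\sum_{j=1}^{\kappa}4^j\hat m_j\ln\eta_j^{-1})$.

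We recheck the outcome of a step with the windows

$$J_{k,s}=\{y:\tfrac14\le2^ksy\le\tfrac74\},\qquad J_k=\{y:2^k|y|\le\tfrac78\}.$$

By (2) and $|\mu|\le1/2$, they have the following properties.

- Suppose all screening steps were accurate. If the arm exited at $(k,s)$, every accurate $k$-estimate lies in $J_{k,s}$. If it passed step $k$, every accurate $k$-estimate lies in $J_k$.
- Call an arm *foreign* to $J_{k,s}$ if $s\mu\notin(0,2^{1-k}]$, and foreign to $J_k$ if $|\mu|>2^{-k}$. No accurate $k$-estimate of a foreign arm lies in the window.

**2. Learning an envelope.** $\mathsf{Envelope}$ starts with $k_0=0$ and $\hat m_0=1$. Stage $\ell=1,\dots,T$ runs as follows, with $\kappa=k_{\ell-1}$ and $b=\lceil C_0(\ln\delta^{-1}+T-\ell+1)\rceil$.

1. Draw $n=48\cdot8^\ell b$ arms and apply $\mathsf{Screen}(\kappa,\eta^{[\kappa]})$ to each. Let $P$ be the set of survivors.
2. For $k=\kappa+1,\kappa+2,\dots$, take a $k$-estimate of every arm in $P$, with tolerance $\big(2^{|P|}e^b(k-\kappa)^2\big)^{-1/b}$. Do not remove any arm. Stop when at most $4b$ of the estimates have absolute value at most $\frac32 2^{-k}$, and call this scale $k_\ell$.
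3. Set $\hat m_k=8^{1-\ell}$ for $\kappa<k<k_\ell$, and set $\hat m_{k_\ell}=8^{-\ell}$.

Write $\hat K=k_T$, so that $\hat m_{\hat K}=\varepsilon_1$.

**Lemma 2.2.** There is an event $\mathcal E_1$ of probability at least $1-\delta/3$ on which $\hat m$ is an envelope and $\hat W_\kappa\lesssim W_{\kappa\wedge K}$ for all $\kappa\le\hat K$. Moreover,

$$\mathbb E[\text{pulls}\cdot\mathbf 1_{\mathcal E_1}]\lesssim W_K\,\varepsilon_1^{-1}\ln\delta^{-1}+4^K\ln K.$$

**3. Learning the minority masses.** $\mathsf{Census}$ sets $b=\lceil C_0\ln\delta^{-1}\rceil$, draws $n=b/\varepsilon_1$ arms, and applies $\mathsf{Screen}(\hat K,\eta^{[\hat K]})$ to each. The arms that exit at $(k,s)$ form a *bucket*. Let $B$ be the initial size of this bucket plus $2^{\hat K-k}$.

Each bucket is cleaned in rounds. In round $i\ge1$, every remaining arm receives a $k$-estimate with tolerance $64^{-i}$, and is kept only if the estimate lies in $J_{k,s}$. Cleaning stops after round $i$ if the bucket is empty or still has more than $2^{-i}B$ arms.

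Let $Z^s_k$ be the number of arms left in the buckets $(j,s)$ with $j\ge k$. For $0\le k\le\hat K$, let $\sigma_k$ be a sign $s$ minimizing $Z_k^s$, and set

$$\hat M_k=\hat m_k\wedge\big(8(Z_k^{\sigma_k}+b)/n+\varepsilon_1\big).$$

This sequence is nonincreasing, and $\hat M_{\hat K}=\varepsilon_1$.

**Lemma 2.3.** Fix an outcome of $\mathsf{Envelope}$ in $\mathcal E_1$. Then $\mathsf{Census}$ uses $O(W_K\varepsilon_1^{-1}\ln\delta^{-1})$ pulls in expectation. There are a random variable $F\ge0$ with $\mathbb EF^2=O(1)$ and an event $\mathcal E_2$ of probability at least $1-\delta/3$ on which

$$A_k^{\sigma_k}\le\hat M_k\lesssim M_{k-1}+(1+F)\varepsilon_1\qquad\text{for all }0\le k\le\hat K.$$

**4. Classifying one arm.** $\mathsf{Classify}(\kappa,\eta)$ repeats the following attempt on the same arm until an attempt returns a sign.

1. Run $\mathsf{Screen}(\kappa,\eta)$. If the arm exits, let $(k,s)$ be its exit. If it survives, let $k=\kappa+1$ and $s=-\sigma_\kappa$.
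2. For $j=k\wedge\kappa$ down to $1$, run *check $j$* if $s=\sigma_{j-1}$. This check takes $I_j=\lceil\log_2(\hat m_{j-1}/\hat M_{j-1})\rceil$ successive $j$-estimates, the $i$th with tolerance $2^{-i}\eta_j$. Its window is $J_{k,s}$ if $j=k$, and $J_j$ otherwise. Abandon the attempt as soon as an estimate falls outside the window.
3. Return $s$.

For $\kappa=0$, the procedure returns $-\sigma_0$ without pulling the arm.

**Lemma 2.4.** Assume $\mathcal E_1$ and $\mathcal E_2$, and let $\kappa\le\hat K$ and $\sum_j\eta_j\le1/16$. On a fresh random arm, $\mathsf{Classify}(\kappa,\eta)$ returns the wrong sign with probability $O(\hat M_\kappa+\sum_{j=1}^\kappa\eta_j\hat M_{j-1})$. It uses $O(\sum_{j=1}^\kappa4^j\hat m_j\ln\eta_j^{-1})$ pulls in expectation.

### 2.2 The Final Algorithm

1. Run $\mathsf{Envelope}$ and $\mathsf{Census}$. Put $\hat V_k=\hat M_k$ for $k<\hat K$, and $\hat V_{\hat K}=0$.
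2. For $i\in\mathbb Z$, let $\kappa_i\in\{0,\dots,\hat K\}$ minimize $2^i\hat W_k+2^{-i}\hat V_k$. Let $\hat\Phi$ be the sum of these minima. Choose $i_0$ with $\varepsilon_1\le2^{i_0}\hat\Phi<2\varepsilon_1$, and choose $i_1>i_0$ such that $\kappa_i=0$ for all $i\ge i_1$.
3. Define the classifier of level $i$ as follows. For $1\le j\le\kappa_i$, let $d=d(j)\ge0$ be the largest integer with $j\le\kappa_{i+d}$, and put $\eta_j=4^{-d}\eta_j^{[\kappa_{i+d}]}$. Let $D_i$ be the indicator that $\mathsf{Classify}(\kappa_i,\eta)$ returns $+$. Note that $D_{i_1}$ is a constant.
4. For each $i_0\le i<i_1$, average $D_i-D_{i+1}$ over $n_i=\lceil2^i\hat\Phi/\varepsilon_1^2\rceil$ fresh arms, running both classifiers on each arm. Add these averages to $D_{i_1}$.
5. Return the median of $\lceil C_0\ln\delta^{-1}\rceil$ independent runs of step 4.

**Proof of Theorem 1.4.** Fix an outcome of step 1 in $\mathcal E_1\cap\mathcal E_2$. Let $e_i$ and $c_i$ be the error probability and the expected cost of the classifier of level $i$.

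Its tolerances sum to at most $\frac43\cdot\frac1{32}<\frac1{16}$. If $d(j)=d$, then $j-1\ge\kappa_{i+d+1}$. Since $\hat M_k\le\hat V_k+\varepsilon_1$, Lemma 2.4 gives

$$e_i\lesssim\varepsilon_1+\sum_{d\ge0}4^{-d}\hat V_{\kappa_{i+d}},\qquad c_i\lesssim\sum_{d\ge0}(1+d)\hat W_{\kappa_{i+d}}.$$

Summing over $i$ and using $2^{-i_0}\varepsilon_1\le\hat\Phi$, we obtain

$$\sum_{i\ge i_0}2^{-i}e_i\lesssim\hat\Phi,\qquad\sum_{i\ge i_0}2^ic_i\lesssim\hat\Phi.\tag3$$

*Correctness.* The result of step 4 has expectation $\mathbb ED_{i_0}$. By (3), its bias is at most $e_{i_0}\lesssim2^{i_0}\hat\Phi\lesssim\varepsilon_1$, and its variance is at most $\sum_i(e_i+e_{i+1})/n_i\lesssim\varepsilon_1^2$. The constants here do not depend on $C_1$. Hence, for $C_1$ large, step 4 is within $\varepsilon$ of $\rho$ with probability at least $3/4$. The median then fails with probability at most $\delta/3$.

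*Cost.* We have $2^i\hat\Phi/\varepsilon_1^2\ge1$ for $i\ge i_0$, so rounding at most doubles $n_i$. By (3), step 4 costs $O(\hat\Phi^2/\varepsilon_1^2)$ in expectation.

To compare $\hat\Phi$ with $\Phi$, let $k$ attain the minimum in the $i$th term of $\Phi$. Put $\hat k=0$ if $k=0$, put $\hat k=\hat K$ if $k=K$, and put $\hat k=(k+1)\wedge\hat K$ otherwise. Lemmas 2.2, 2.3 and A.1(a) give $\hat W_{\hat k}\lesssim W_k$ and $\hat V_{\hat k}\lesssim(1+F)V_k$. Therefore $\hat\Phi\lesssim(1+F)\Phi$.

By Lemma A.1(b), $W_K/\varepsilon_1\lesssim L$. Since $\mathbb EF^2=O(1)$, there is an event of probability at least $1-\delta$ on which the answer is correct and the conditional expected cost is $O(L\ln\delta^{-1}+4^K\ln K)$. Lemma A.3 makes this bound unconditional. ∎

**Remark 2.5.** Given a guess $K_0$, replace $(k-\kappa)^2$ in $\mathsf{Envelope}$ by $(k-\kappa)^2\wedge(1+|k-K_0|)^2$. The reciprocals still have a bounded sum, so the algorithm remains $\delta$-correct on all reservoirs. If $K_0=K$, the term $4^K\ln K$ becomes $\sum_{k\le K+1}4^k\ln(1+|k-K|)\lesssim4^K$. This is $O(L)$ by Lemma A.1(b).

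## 3 An Instance-wise Lower Bound

In this section all reservoirs are Gaussian, and we identify a reservoir with its law of means. The quantities $K$, $V_k$ and $\Phi$ refer to the accuracy $10\varepsilon$. Fix $\nu$ and a $\delta$-correct algorithm whose expected number of pulls on $\nu$ is $N<\infty$.

### 3.1 Reduction to One Arm

Like Lee and Valiant [13], we account for information arm by arm. Realize the rewards of each arm as the unit-time increments of a Brownian motion $X$ with drift $\mu$. Condition on the internal randomness of the algorithm and on the paths of all arms except the $i$th. The number $\tau$ of pulls of arm $i$ is then a stopping time of that arm's path, possibly infinite. Whether $\tau\ge1$ does not depend on that path.

Draw the other arms from $\nu$, restrict to $\tau\ge1$, and sum over $i$. This gives a finite measure on stopping rules, whose mass is the expected number of arms pulled. Let $Q_\mu$ be the joint measure of such a rule and an independent path of drift $\mu$, observed until $\tau$. For a law $\alpha$ of means, put $Q_\alpha=\int Q_\mu\,\alpha(d\mu)$. All these measures have the same total mass. We write $Q[\,\cdot\,]$ for integrals, and $q_\alpha$ for densities with respect to a common dominating measure. By construction,

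$$N=\int Q_\mu[\tau]\,\nu(d\mu).\tag4$$

At a finite stopping time $\theta\le\tau$, the likelihood ratio of $Q_\mu$ to $Q_0$ is $\exp(\mu X_\theta-\mu^2\theta/2)$. If $Q_\mu[\theta]<\infty$, the divergence $\mathrm{KL}(Q_\mu,Q_0)$ of the paths stopped at $\theta$ is therefore $\mu^2Q_\mu[\theta]/2$.

The first lemma is the usual change of distribution argument (see [12]).

**Lemma 3.1.** If $\nu'\ge\nu/2$ and $|\rho(\nu')-\rho(\nu)|>2\varepsilon$, then $\int(q_\nu-q_{\nu'})^2/q_{\nu'}\gtrsim\ln\delta^{-1}$.

*Proof.* The log-likelihood ratio of a complete run under $\nu$ and $\nu'$ is a sum with one term for each arm pulled. Each term is at most $\ln2$, so we may take expectations term by term. The divergence between the two runs thus equals $\int q_\nu\ln(q_\nu/q_{\nu'})$, which is at most the stated integral.

The event of returning a number within $\varepsilon$ of $\rho(\nu)$ has probability at least $1-\delta$ under $\nu$, and at most $\delta$ under $\nu'$. By data processing, the divergence is $\Omega(\ln\delta^{-1})$. ∎

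We describe the algorithm by what it would do to an arm of mean zero. Let $u_k=4^{-k}\tau$, and define

$$R_k=Q_0[u_k\wedge1],\qquad U_k=Q_0[(u_k\wedge1)^2],\qquad x_k=Q_0[u_ke^{-u_k}],$$

where $ue^{-u}=0$ at $u=\infty$. Roughly, $R_k$ and $U_k$ count the zero arms that reach time $4^k$, and $x_k$ counts those abandoned near that time. Clearly $R_k/4\le R_{k+1}\le R_k$, and both $U_k$ and $x_k$ are at most $R_k$. Summing geometric series for each fixed $\tau$ gives

$$\sum_{j\ge k}x_j\lesssim R_k,\qquad\sum_{j\le k}4^jU_j\lesssim4^kR_k.\tag5$$

The first inequality expresses the disjointness of the time windows. Grouping the indices $k$ by the dyadic range of $R_k$, it yields

$$\sum_{k:\,R_k\ge r}x_k/R_k^2\lesssim1/r\qquad\text{for every }r>0.\tag6$$

**Lemma 3.2.** If $|\mu|\le2^{-k}$, then $Q_\mu[\tau]\gtrsim4^kR_k\ln(eR_k/x_k)$.

*Proof.* Write $u=u_k$, and assume that $Q_\mu[u]<\infty$. First stop the paths at $\tau\wedge4^k$, which determines $u\wedge1$. For these paths,

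$$\int(\sqrt{q_\mu}-\sqrt{q_0})^2\le\mathrm{KL}(Q_\mu,Q_0)\le Q_\mu[u\wedge1]/2.$$

The triangle inequality in $L^2$ gives $\sqrt{R_k}\le(1+2^{-1/2})\sqrt{Q_\mu[u\wedge1]}$. Hence

$$Q_\mu[u]\ge Q_\mu[u\wedge1]\ge R_k/3.\tag7$$

Next stop the paths at $\tau$. For $\lambda>0$, let $\varphi=(\lambda(u\wedge1)-u)_+$. Integrating the inequality $a\varphi\le a\ln(a/b)-a+be^\varphi$, with $a=q_\mu$ and $b=q_0$, gives

$$Q_\mu[\varphi]\le Q_\mu[u]/2+Q_0[e^\varphi-1].$$

We have $e^\varphi-1\le\varphi e^\varphi\le\lambda ue^{\lambda-u}$ and $\lambda(u\wedge1)\le\varphi+u$. Together with (7), these imply

$$\lambda R_k/3\le\tfrac32Q_\mu[u]+\lambda e^\lambda x_k.$$

If $R_k>6x_k$, the choice $\lambda=\ln(R_k/(6x_k))$ gives $Q_\mu[u]\ge\lambda R_k/9$. Combining this with (7) proves the lemma. ∎

By (4) and Lemma 3.2,

$$N\gtrsim\sum_kp_k\,4^kR_k\ln(eR_k/x_k)\ \ge\ \mathbb E_\nu[4^gR_g].\tag8$$

The next lemma bounds the information about a small group of arms that is hidden inside a larger group.

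**Lemma 3.3.** Let $\alpha,\beta,\gamma$ be probability measures on $[-2^{-k},2^{-k}]$, and let $0<\pi\le1$. Then

$$\int\frac{(q_\alpha-q_\beta)^2}{q_\alpha+q_\beta+q_\gamma/\pi}\lesssim U_k+\pi R_k.$$

*Proof.* Let $\theta$ be the minimum of $\tau$, $4^k$, and the first time at which $|X|=2^k$. Let $G=\{\theta=\tau,\ |X_\theta|<2^k\}$. This event is determined at time $\theta$. For $|\mu|\le2^{-k}$, the likelihood ratio at time $\theta$ lies in $[e^{-3/2},e]$, and it differs from $1$ by $O(2^{-k}|X_\theta|+4^{-k}\theta)$.

Since $Q_0[X_\theta^2]=Q_0[\theta]\le4^kR_k$, the integral over $G$ is at most a constant times

$$\pi\,Q_0\big[4^{-k}X_\theta^2+(4^{-k}\theta)^2\big]\le2\pi R_k.$$

The integral over $G^c$ is at most $Q_\alpha(G^c)+Q_\beta(G^c)\le2e\,Q_0(G^c)$. Finally,

$$Q_0(G^c)\le Q_0(\tau>4^k)+16^{-k}Q_0[X_\theta^4]\lesssim U_k,$$

because $Q_0[X_\theta^4]\lesssim Q_0[\theta^2]$ by the Burkholder–Davis–Gundy inequality. ∎

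### 3.2 Proof of Theorem 1.5

**Step 1: many zero arms must reach scale $K$.** Since $m_{K-1}>10\varepsilon$, one of the two signs has mass more than $5\varepsilon$ within distance $2^{1-K}$ of zero. Let $\alpha$ be the normalized restriction of $\nu$ to those arms, and let $\beta$ be its reflection about zero.

The reservoir $\nu'=\nu+2.5\varepsilon(\beta-\alpha)$ satisfies $\nu'\ge\nu/2$ and $\nu'\ge2.5\varepsilon(\alpha+\beta)$. It changes $\rho$ by $2.5\varepsilon$. Apply Lemma 3.1, and then Lemma 3.3 with $\gamma=\alpha$ and $\pi=1$. This gives $\ln\delta^{-1}\lesssim\varepsilon R_{K-1}\le4\varepsilon R_K$. So, for a sufficiently small constant $c$,

$$R_K\ge n_*:=c\,\varepsilon^{-1}\ln\delta^{-1}.\tag9$$

**Step 2: exchanging mass between the two signs.** Consider the integers $\ell$ with $\varepsilon\le2^{-\ell}\le M_0$. For each of them, let

$$d_\ell=\max\{k<K:M_k\ge2^{-\ell}\},\qquad v_\ell=2^{-\ell-1},\qquad\pi_\ell=\sqrt{v_\ell/m_{d_\ell}}.$$

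Note that $m_{d_\ell}\ge4v_\ell$. Order the positive arms by distance from zero, splitting atoms if necessary. Let $\alpha_\ell$ be the normalized law of those whose cumulative mass lies in $(v_\ell,2v_\ell]$. Define $\beta_\ell$ from the negative arms in the same way. Then order all arms by $|\mu|$, and let $\gamma_\ell$ be the normalized law of those whose cumulative mass lies in $(m_{d_\ell}/2,m_{d_\ell}]$. All three laws are supported on $[-2^{-d_\ell},2^{-d_\ell}]$.

We claim that

$$\sum_\ell v_\ell(\alpha_\ell+\beta_\ell)\le\nu,\qquad\sum_\ell(v_\ell/\pi_\ell)\,\gamma_\ell\le5\nu.\tag{10}$$

The first sum consists of disjoint parts of $\nu$. The second has density $\sum2\pi_\ell$ at cumulative mass $w$, where $\ell$ ranges over the indices with $w\le m_{d_\ell}<2w$. These indices satisfy $v_\ell<w/2$ and $\pi_\ell\le\sqrt{v_\ell/w}$. Hence the density is at most $2\sum_{j\ge1}2^{-j/2}<5$.

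Let $n_\ell=U_{d_\ell}+\pi_\ell R_{d_\ell}$. Take any numbers $0\le h_\ell\le n_*/(2(n_*+n_\ell))$, and put

$$\nu'=\nu+\sum_\ell v_\ell h_\ell(\alpha_\ell-\beta_\ell).$$

Then $\nu'\ge\nu/2$, and $\rho$ increases by $\sum_\ell v_\ell h_\ell$. By (10), we have $12q_{\nu'}\ge\sum_\ell v_\ell(q_{\alpha_\ell}+q_{\beta_\ell}+q_{\gamma_\ell}/\pi_\ell)$. The Cauchy–Schwarz inequality and Lemma 3.3 now give

$$\int\frac{(q_\nu-q_{\nu'})^2}{q_{\nu'}}\lesssim\sum_\ell v_\ell h_\ell^2n_\ell\le n_*\sum_\ell v_\ell h_\ell.$$

If $\sum_\ell v_\ell h_\ell$ could equal $3\varepsilon$, the right side would be $3c\ln\delta^{-1}$. For small $c$, this contradicts Lemma 3.1. Therefore

$$\sum_\ell\frac{v_\ell}{n_*+n_\ell}\le\frac{6\varepsilon}{n_*}.\tag{11}$$

**Step 3: choosing a scale for each sample size.** For $n\in\{2^j:j\in\mathbb Z\}$, define $\kappa(n)=K$ if $n\le n_*$. Otherwise let $\kappa(n)=\max\{d_\ell+1:n_\ell\ge n\}$, with the value $0$ if there is no such $\ell$.

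For $k<K$, we have $M_k\le2\varepsilon+4\sum_{\ell:\,d_\ell\ge k}v_\ell$. To see this when $M_k\ge2\varepsilon$, consider the largest $2^{-\ell}\le M_k$. Also, if $n>n_*$ and $d_\ell\ge\kappa(n)$, then $n_\ell<n$. Using $V_K=0$ and (11), we get

$$\sum_n\frac{V_{\kappa(n)}}n\lesssim\frac\varepsilon{n_*}+\sum_\ell\frac{v_\ell}{\max(n_*,n_\ell)}\lesssim\frac{\varepsilon^2}{\ln\delta^{-1}}.\tag{12}$$

**Step 4: the algorithm pays for these scales.** We show that

$$\sum_nnW_{\kappa(n)}\lesssim N.\tag{13}$$

Suppose $\kappa=\kappa(n)\ge1$. Then $R_\kappa\ge n/8$, either by (9) or because $n_\ell\le2R_{d_\ell}\le8R_{d_\ell+1}$. In (1), take $\eta_\kappa=1/2$, and take $\eta_k=c'nx_k/R_k^2$ for $k<\kappa$. By (6), this choice is feasible for a small constant $c'$. Hence

$$W_\kappa\lesssim4^\kappa m_\kappa+\sum_{k:\,8R_k\ge n}4^kp_k\Big(\ln\frac{eR_k}{x_k}+\ln\frac{8R_k}n\Big).$$

Multiply by $n$ and sum over $n$. The sum over $k$ contributes $O\big(\sum_k4^kp_kR_k\ln(eR_k/x_k)\big)$, which is $O(N)$ by (8). For the first term, group the values of $n$ according to $\kappa(n)$. Its contribution is at most a constant times

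$$m_K4^KR_K+\sum_km_k4^kU_k+\sum_\ell\pi_\ell m_{d_\ell}4^{d_\ell}R_{d_\ell}.$$

Each of these three terms is $O(\mathbb E_\nu[4^gR_g])$.

- For the first, use that $4^kR_k$ is nondecreasing in $k$.
- The second equals $\mathbb E_\nu[\sum_{k\le g}4^kU_k]$, so (5) applies.
- For the third, note that $\pi_\ell m_{d_\ell}=v_\ell/\pi_\ell$ and $4^{d_\ell}R_{d_\ell}\le\mathbb E_{\gamma_\ell}[4^gR_g]$, and apply (10).

By (8), this proves (13).

Finally, (12), (13) and Lemma A.1(c) give $\Phi^2\lesssim N\varepsilon^2/\ln\delta^{-1}$, which is the theorem. ∎

## 4 Concluding Remarks

Our two bounds evaluate $L$ at accuracies that differ by a constant factor. This matters when the gap quantiles change sharply near mass $\varepsilon$, and a characterization at exactly $\varepsilon$ remains open. The upper bound holds for all sub-Gaussian rewards, including coins, while the lower bound is proved for Gaussian rewards. It would also be interesting to adapt to unknown variances that differ between arms, which the method of [8] permits.

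## References

[1] P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[2] M. Broadie, Y. Du, and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57:1172–1194, 2011.

[3] K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

[4] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

[5] L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

[6] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.

[7] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[8] M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7:497–525, 2019.

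[9] M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. *Management Science*, 56, 2010.

[10] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[11] K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

[12] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[13] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[14] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

[15] J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

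[16] P. Dewasurendra. *When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions*, and *The price of a kink: Optimal estimation of nested expectations*. Zenodo preprints, 2026.

[17] Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

# Supplementary Material

## A Preliminaries

**Lemma A.1.**

(a) For $k\ge1$, we have $W_k\le W_{k+1}\lesssim W_k$.

(b) $\Phi(\nu,\varepsilon)^2\gtrsim\varepsilon W_K\gtrsim\varepsilon^24^K$.

(c) Assign an index $\kappa(n)\in\{0,\dots,K\}$ to every $n\in\{2^j:j\in\mathbb Z\}$. If $S_1=\sum_nnW_{\kappa(n)}$ and $S_2=\sum_nV_{\kappa(n)}/n$ are finite, then $\Phi^2\lesssim S_1S_2$.

*Proof.* (a) In (1), merge the last two tolerances for the first inequality. Split the last tolerance into halves for the second.

(b) Choose $2^i$ within a factor $2$ of $\sqrt{\varepsilon/W_K}$. The $i$th term of $\Phi$ is at least $2^iW_K\wedge2^{-i}\varepsilon\gtrsim\sqrt{\varepsilon W_K}$. Moreover, $W_K\ge4^{K-1}m_{K-1}>4^{K-1}\varepsilon$.

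(c) For every integer $t$, using $\kappa(2^{i-t})$ in the $i$th term gives $\Phi\le2^tS_1+2^{-t}S_2$. Optimize over $t$. ∎

**Lemma A.2.** Consider $n$ i.i.d. trials and a nested family of events with probabilities $r_k$. Let $b\ge1$. With probability $1-O(e^{-b/8})$, for every $k$, the $k$th event occurs at least $nr_k/4-b$ times and at most $4nr_k+2b$ times.

*Proof.* Represent the $k$th event as $\{w\le r_k\}$, with $w$ uniform on $[0,1]$. By Chernoff's bound, the number of trials with $w\le2^jb/n$ lies in $[2^{j-1}b,2^{j+1}b]$, except with probability $2e^{-2^jb/8}$. Take a union bound over the $j\ge0$ with $2^jb\le n$, and use monotonicity between consecutive thresholds. ∎

**Lemma A.3** (Parallel simulation [4, Appendix H]). Suppose that, for every $\delta<0.1$ and every instance $I$, an algorithm has an event of probability at least $1-\delta$ on which it is correct and its conditional expected cost is at most $a(I)+b(I)\ln\delta^{-1}$, where $a,b\ge0$. Then there is a $\delta$-correct algorithm with expected cost $O(a(I)+b(I)\ln\delta^{-1})$.

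The construction runs independent copies of the algorithm. In our setting, each copy draws its own arms.

## B Missing Proofs in Section 2

It is convenient to draw in advance all the estimates that a procedure might request for an arm.

**Proof of Lemma 2.1.** By (2), an arm of scale $g<k$ passes the first $k$ steps only if steps $g+1,\dots,k$ are all inaccurate. So the probability of passing is at most

$$\sum_{j\le k}\hat m_j16^{j-k}\le\hat m_k\sum_{j\le k}2^{j-k}\le2\hat m_k.$$

Step $j$ is therefore reached with probability at most $16\hat m_j$, which gives the cost bound. ∎

**Proof of Lemma 2.2.** Consider stage $\ell$, and suppose that the earlier stages produced an envelope. Call an arm *lucky* if all its screening estimates are accurate. Every arm is lucky with probability at least $1/2$. By (2), every lucky arm with $|\mu|\le2^{-\kappa-1}$ belongs to $P$.

We say that the stage *succeeds* if both of the following hold.

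- The conclusion of Lemma A.2 holds for the family $\{|\mu|\le2^{-k}\}$, for the family $\{\text{lucky},\ |\mu|\le2^{-k}\}$, and for the event of surviving.
- At every scale $k$ of the search, fewer than $b$ estimates are inaccurate.

By a union bound over subsets of $P$, the second condition fails at scale $k$ with probability at most $e^{-b}(k-\kappa)^{-2}$. So the stage fails with probability $O(e^{-b/8})$. Let $\mathcal E_1$ be the event that all stages succeed. For large $C_0$, it has probability at least $1-\delta/3$.

*Validity.* In a successful stage, at most $5b$ lucky arms have $|\mu|\le2^{-k_\ell}$. Hence $nm_{k_\ell}/8-b\le5b$, that is, $m_{k_\ell}\le8^{-\ell}$. Since $k_\ell>k_{\ell-1}$, the extended sequence is an envelope.

*Tightness.* If the search does not stop at $k$, more than $3b$ arms have $|\mu|\le2^{1-k}$. Hence $m_{k-1}>b/(4n)=8^{-\ell}/192$. In particular, the search ends. Call the stage *long* if $k_\ell\ge\kappa+2$. In a long stage,

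$$m_{k_\ell-2}>8^{-\ell}/192\ge\varepsilon/C,\qquad\text{and so}\qquad k_\ell\le K+1.\tag{14}$$

Let $\tilde m_k=\mathbb E[8^{-(k-(g\wedge K))_+}]$. This sequence is nonincreasing, starts at $1$, and satisfies $\tilde m_k\ge\tilde m_{k-1}/8$. Also $\tilde m_k\ge m_k$ for $k\le K$.

We prove by induction that $\hat m_k\le64\cdot1536\,\tilde m_k$. If the stage is not long, then $\hat m_{k_\ell}=\hat m_{k_\ell-1}/8$, and the bound is inherited. If it is long and $\kappa<k\le k_\ell$, then (14) gives

$$\hat m_k\le8^{1-\ell}\le1536\,\tilde m_{k_\ell-2}\le64\cdot1536\,\tilde m_k.$$

Now take any $t\ge1$ for which $\hat m_t$ has been defined. Let $r=t\wedge K$, and let $\eta$ attain $W_r$ in (1). The tolerances $\eta'_j=\frac1{96}\sum_i2^{-|i-j|}\eta_i$ have total at most $1/32$. Writing $h=g\wedge r$, we obtain

$$\hat W_t\lesssim\mathbb E\sum_{j=1}^t4^j8^{-(j-h)_+}\Big(\ln\frac{96}{\eta_h}+|j-h|\Big)\lesssim\mathbb E\Big[4^h\ln\frac e{\eta_h}\Big]=W_r.$$

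*Cost.* If the earlier stages succeeded, screening in stage $\ell$ costs $O(n\hat W_\kappa)=O(8^\ell bW_K)$ in expectation. In a successful stage, Lemma 2.1 gives $|P|\le8n\hat m_\kappa+2b=O(b)$. So scale $k$ of the search costs $O\big(4^k(b+\ln(k-\kappa))\big)$.

Since $4^{k_\ell}8^{-\ell}\le\hat W_{k_\ell}\lesssim W_K$, the terms $4^kb$ of this stage also total $O(8^\ell bW_K)$. Summing over the stages gives $O(W_K\varepsilon_1^{-1}\ln\delta^{-1})$.

The terms $4^k\ln(k-\kappa)$ vanish except in long stages, where $k\le K+1$. Each $k$ is searched in only one stage. These terms therefore total $O(4^K\ln K)$. ∎

**Proof of Lemma 2.3.** *Cost.* Round $i$ of cleaning a bucket at scale $k$ handles at most $2^{1-i}B$ arms, at a cost of $O(i4^k)$ each. So the bucket costs $O(4^kB)$. By Lemma 2.1, the total expected cost is $O(n\hat W_{\hat K}+4^{\hat K})$. This is $O(nW_K)$, because $4^{\hat K}\varepsilon_1\le\hat W_{\hat K}\lesssim W_K$.

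*Validity.* Now call an arm lucky if all its screening and cleaning estimates are accurate. This has probability at least $1/2$. Let $\mathcal E_2$ be the event that the conclusion of Lemma A.2 holds, for both signs $s$, for the families $\{0<s\mu\le2^{-k}\}$ and $\{\text{lucky},\ 2^{-\hat K}<s\mu\le2^{-k}\}$.

By (2), a lucky arm with $2^{-\hat K}<s\mu\le2^{-k}$ exits at some $(j,s)$ with $j\ge k$, and it is never removed. Since $m_{\hat K}\le\varepsilon_1$, we have $Z_k^s\ge n(A_k^s-\varepsilon_1)/8-b$ on $\mathcal E_2$. Together with $A_k^s\le\hat m_k$, this gives $A_k^{\sigma_k}\le\hat M_k$.

*Tightness.* For the bucket $(k,s)$, let $F_{k,s}$ be the number of foreign arms left at the end if they form a strict majority, and $0$ otherwise. Condition on the screening outcomes and on the arms.

Suppose $F_{k,s}=y\ge1$ and cleaning stopped after round $i$. Then $y>2^{-i-1}B$, and $y$ foreign arms had inaccurate estimates in round $i$. For such $i$ and $y$, this has probability at most

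$$(eB\,64^{-i}/y)^y\le(2e\cdot32^{-i})^y\le4^{-iy}\le2^{-y-i}.$$

Summing over the $i$ with $2^{-i}<2y/B$ gives $\Pr[F_{k,s}=y]\le4y2^{-y}/B$. Thus $\mathbb EF_{k,s}^2\lesssim2^{k-\hat K}$. By Minkowski's inequality, $F=\sum_{k,s}F_{k,s}$ satisfies $\mathbb EF^2=O(1)$.

Every arm that is not foreign in a bucket $(j,s)$ with $j\ge k$ has $0<s\mu\le2^{1-k}$. So on $\mathcal E_2$,

$$Z_k^s\le2(4nA^s_{k-1}+2b)+2F.$$

Minimizing over $s$ proves the upper bound on $\hat M_k$. ∎

**Proof of Lemma 2.4.** If all estimates in an attempt are accurate, the attempt returns a sign. For every arm, this has probability at least $1-2\sum_j\eta_j\ge7/8$. Up to a factor $8/7$, it therefore suffices to analyze one attempt.

*Error.* Call the attempt *wrong* if $s$ is not the sign of $\mu$. For a wrong attempt, put $j^*=k\wedge(g+1)$. Let $E_j$ be the event that the attempt is wrong, that $j^*=j$, and that check $j$ is either absent or would be passed.

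If $j^*=\kappa+1$, the arm has sign $\sigma_\kappa$ and $|\mu|\le2^{-\kappa}$. Hence $\Pr[E_{\kappa+1}]\le\hat M_\kappa$.

Suppose instead that $j^*=j\le\kappa$. Then $|\mu|\le2^{1-j}$, screening step $j$ was inaccurate by (2), and the arm is foreign to the window of check $j$. Among arms with $|\mu|\le2^{1-j}$, those of sign $\sigma_{j-1}$ have mass at most $\hat M_{j-1}$. For the others, $s=\sigma_{j-1}$, so check $j$ is present. They pass it with probability at most $2^{-I_j}$, whatever the screening outcome. Hence

$$\Pr[E_j]\le\eta_j\hat M_{j-1}+\eta_j\hat m_{j-1}2^{-I_j}\le2\eta_j\hat M_{j-1}.$$

A wrong sign is returned only if some $E_j$ occurs. This proves the error bound.

*Cost.* Screening is covered by Lemma 2.1. Check $j$ is entered with probability at most $2\hat m_{j-1}$. An arm foreign to its window leaves at its first accurate estimate, so its expected cost there is $O(4^j\ln\eta_j^{-1})$.

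Now suppose that an arm enters check $j$ and is not foreign. If the attempt is not wrong, then $0<\sigma_{j-1}\mu\le2^{1-j}$. If it is wrong, then $j<k$ and $g\ge j$, so $j^*>j$. Since the checks run from fine scales to coarse ones, $E_{j^*}$ has occurred. The total probability of these cases is at most

$$\hat M_{j-1}+\hat M_\kappa+2\sum_{i>j}\eta_i\hat M_{i-1}\le3\hat M_{j-1}.$$

Such an arm costs $O(4^jI_j^2\ln\eta_j^{-1})$ in check $j$. Finally, $\hat M_{j-1}I_j^2\lesssim\hat m_{j-1}\le8\hat m_j$. Summing over $j$ proves the cost bound. ∎

## C Proof of Corollary 1.6

We use that $\sum_i(2^ia\wedge2^{-i}b)=\Theta(\sqrt{ab})$ for $a,b>0$.

1. Here $2^K\lesssim1/\Delta$. Taking $\eta_j=2^{j-K-1}$ in (1) gives $W_K\lesssim4^K$. Using only $k\in\{0,K\}$ in Definition 1.3, we get $\Phi^2\lesssim V_0W_K$, and $V_0=\rho\wedge(1-\rho)+\varepsilon$.

2. Here $W_2=O(1)$, $W_K=\Theta(\Delta^{-2})$, and $M_k=0$ for $k\ge2$. Using $k=0$ for $i\ge0$ and $k\in\{2,K\}$ for $i<0$ gives $\Phi\lesssim1+\sqrt\varepsilon/\Delta$. The term $i=0$ and Lemma A.1(b) give the reverse inequality.

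3. Here $M_k=0$ for all $k$, so $\Phi^2=\Theta(\varepsilon W_K)$. We have $m_k=4^{1-k}$, and hence $4^K=\Theta(1/\varepsilon)$. The weights in (1) are $H_1=\dots=H_{K-1}=3$ and $H_K=4$, so $W_K=\Theta(K\ln K)$. Thus $L=\Theta(\varepsilon^{-1}K\ln K)$. This absorbs the term $4^K\ln K$, and it changes by a constant factor when $\varepsilon$ does. Theorems 1.4 and 1.5 now match. ∎
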